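# A SHORT PROOF OF NECESSARY CONDITIONS FOR BOUNDARY CONTROL OF THE PARABOLIC OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This paper concerns the minimization of a convex cost over the solutions of the obstacle problem

$$
\begin{aligned}
&y\ge\psi,\quad y_t+A_0y-f\ge 0,\quad (y-\psi)(y_t+A_0y-f)=0 &&\text{on } Q=\Omega\times]0,T[,\\
&y=u &&\text{on } \Sigma=\Gamma\times]0,T[,\\
&y(\cdot,0)=y_0 &&\text{on } \Omega .
\end{aligned}\tag{0.1}
$$

Here $\Omega\subset R^N$ is a bounded domain with $C^2$ boundary $\Gamma$, and $A_0$ is a symmetric elliptic operator. The control $u$ lies in $W_q^{2-1/q,\,1-1/(2q)}(\Sigma)$, where $q\ge2$ and $q>(N+2)/2$.

Barbu [3, Theorem 1] obtained necessary conditions for this problem by penalization, a method developed further in [4] (see [2] for a recent elliptic version). One smooths the equation and the cost, solves the approximating control problems and proves that their solutions converge. One then estimates their adjoint states, proves that these are compact, and passes to the limit in the nonlinear terms. Another method, used for distributed controls, rests on directional differentiability of the state; see Mignot [10], Christof [7] and, for differentiability with two obstacles, [6].

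We use neither method. One energy estimate turns optimality into a convex inequality, and one separation of convex sets yields the adjoint state, with its regularity, and the multiplier. The principle that Lipschitz stability can serve as a constraint qualification is well known; see [11] for variational inequalities in finite dimensions, and [5] for the difficulties with multipliers in obstacle problems. The truncation in the estimate is Stampacchia's [8]. What we add is the pair of seminorms (4.3), which encode the complementarity conditions.

Two points in [3] need comment. The adjoint state is said there to be continuous in time, and also to satisfy the adjoint equation off the contact set when the data are regular. These two properties are incompatible in general, and we prove that either one can be had. Also, the boundary inequality is printed with the sign opposite to the one given by Green's formula. Our Theorem 1 has the adjoint equation and the corrected sign. Corollary 1 is Theorem 1 of [3] as printed, with its continuity and its sign. As in [3], measures are taken on the closed cylinder.

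Section 1 fixes the notation, and Section 2 recalls why (0.1) is well posed. The results are stated in Section 3, and Theorem 1 is proved in Section 4. Section 5 deals with continuity in time. Section 6 gives the counterpart of Theorem 1 for Neumann controls.

**1. Notations.** Let
$$A_0y=-\sum_{i,j}(a_{ij}y_{x_i})_{x_j}+a_0y,\qquad a(y,\phi)=\int_\Omega\Big(\sum_{i,j}a_{ij}y_{x_i}\phi_{x_j}+a_0y\phi\Big)dx,$$
where $a_{ij}=a_{ji}\in C^1(\bar\Omega)$, $0\le a_0\in L^\infty(\Omega)$, and $\sum a_{ij}\xi_i\xi_j\ge\omega\sum\xi_i^2$ with $\omega>0$. The form $a$ defines an operator $A:H_0^1(\Omega)\to H^{-1}(\Omega)$. We write $\|\cdot\|_r$ for the norm of $L^r(Q)$ and $|\cdot|_\Omega$ for that of $L^2(\Omega)$.

The spaces of bounded Radon measures on $\bar Q$ and $\bar\Sigma$ are denoted by $M(Q)$ and $M(\Sigma)$. The Lebesgue decomposition of $\mu\in M(Q)$ is $\mu=\mu_a+\mu_s$, with $\mu_a\in L^1(Q)$.

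Put $\mathcal V=L^2(0,T;H_0^1(\Omega))$, so that $\mathcal V\subset L^2(Q)\subset\mathcal V'$. Define the bounded operator $L:H^1(Q)\to\mathcal V'$ by
$$\langle L\chi,\phi\rangle=\int_Q\chi_t\phi+\int_0^Ta(\chi,\phi)\,dt .$$
On $H^{2,1}(Q)$ it equals $\partial_t+A_0$. For $\phi\in\mathcal V$ and $F\in\mathcal V'$ set
$$[\phi]^2=\operatorname*{ess\,sup}_{0<t<T}\frac{|\phi(t)|_\Omega^2}{T-t}+\|\nabla\phi\|_2^2,\qquad B=\{\phi\in\mathcal V;\ [\phi]\le1\},\qquad [F]_*=\sup_{\phi\in B}\langle F,\phi\rangle .$$
The set $B$ is closed, bounded, convex and symmetric in $\mathcal V$, so $[\cdot]_*$ is a continuous seminorm on $\mathcal V'$. The weight $T-t$ will produce the terminal condition.

Throughout, $q\ge2$, $q>(N+2)/2$ and $X_q=W_q^{2-1/q,\,1-1/(2q)}(\Sigma)$. Thus $X_q\subset C(\bar\Sigma)$ and $W_q^{2,1}(Q)\subset C(\bar Q)$. We use two facts of the linear theory ([9], Chapter IV, Theorem 9.1).

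(a) For $F\in L^2(Q)$, the equation $Lz=F$ with zero initial and boundary values has a unique solution in $H^{2,1}(Q)$, which depends continuously on $F$.

(b) If $\eta\in X_q$, $\zeta_0\in W_q^{2-2/q}(\Omega)$ and $\eta(\cdot,0)=\zeta_0$ on $\Gamma$, there is a unique $\zeta\in W_q^{2,1}(Q)$ with $L\zeta=0$, $\zeta|_\Sigma=\eta$ and $\zeta(\cdot,0)=\zeta_0$.

When $\zeta_0=0$ we write $\zeta=E\eta$. The maximum principle gives $\|E\eta\|_\infty\le\max|\eta|$.

**2. The boundary control system.** Let $f\in L^2(Q)$, $\psi\in H^2(\Omega)$ and $y_0\in W_q^{2-2/q}(\Omega)$, with $y_0\ge\psi$. The admissible controls form the convex set
$$U_0=\{u\in X_q;\ u\ge\psi \text{ on }\Sigma,\ u(\cdot,0)=y_0\text{ on }\Gamma\}.$$
Call a pair $(d,\lambda)$ *complementary* if $d\ge0$, $\lambda\ge0$ and $d\lambda=0$. Any two such pairs satisfy
$$(d_1-d_2)(\lambda_1-\lambda_2)\le0. \tag{2.1}$$
The following fact, needed to pose the control problem, is classical. We include the usual proof (compare [8], Chapter IV).

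**Proposition 1.** *For each $u\in U_0$, problem* (0.1) *has a unique solution $y\in H^{2,1}(Q)$, and $y$ is nondecreasing in $u$.*

*Proof.* Let $f_1=(A_0\psi-f)^+$ and $\theta(r)=\min\{1,(1-r)^+\}$. By (a), (b) and Schauder's theorem in $L^2(Q)$, the equation
$$Ly_\varepsilon=f+f_1\,\theta\big((y_\varepsilon-\psi)/\varepsilon\big)$$
has a solution with data $u$, $y_0$, bounded in $H^{2,1}(Q)$ uniformly in $\varepsilon>0$. Where $y_\varepsilon<\psi$ we have $L(y_\varepsilon-\psi)\ge0$, so testing with $(y_\varepsilon-\psi)^-$ gives $y_\varepsilon\ge\psi$. Moreover $Ly_\varepsilon\ge f$ and $(y_\varepsilon-\psi)(Ly_\varepsilon-f)\le\varepsilon f_1$. Hence a subsequence converges, weakly in $H^{2,1}(Q)$ and strongly in $L^2(Q)$, to a solution.

If $y_1,y_2$ are solutions with $u_1\le u_2$, then (2.1) gives $(y_1-y_2)^+L(y_1-y_2)\le0$. Integration yields $y_1\le y_2$, which also proves uniqueness. ∎

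**3. The Dirichlet problem with an obstacle.** The control problem is: *Minimize*
$$\tfrac12\|y-y_d\|_2^2+\Phi(u) \tag{3.1}$$
*over $u\in U_0$ and $y$ subject to* (0.1).

Here $y_d\in L^2(Q)$, and $\Phi:U_0\to\,]-\infty,+\infty]$ is convex and not identically $+\infty$. This covers the functional $\Phi(u)=\int_\Sigma g(\sigma,u)\,d\sigma\,dt$ under hypotheses (i)–(iii) of [3].

We keep the conventions of [3]. The notation $p_t-Ap\in M(Q)$ refers to a measure on $\bar Q$ whose restriction to $Q$ is the distribution $p_t-Ap$; it may charge the boundary. The normal derivative is defined from this measure by Green's formula
$$\frac{\partial p}{\partial\nu}(\chi|_\Sigma)=(p_t-Ap)(\chi)+\langle L\chi,p\rangle, \tag{3.2}$$
for all $\chi\in H^1(Q)\cap C(\bar Q)$ with $\chi(\cdot,0)=0$ and $\chi|_\Sigma\in X_q$.

**Theorem 1.** *Let $(y^*,u^*)$ be optimal in problem* (3.1). *Then there is $p\in L^2(0,T;H_0^1(\Omega))\cap L^\infty(0,T;L^2(\Omega))$ such that*

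$$p_t-Ap\in M(Q),\qquad \frac{\partial p}{\partial\nu}\in M(\Sigma)\subset X_q^*, \tag{3.3}$$

$$(p_t-Ap)_a=y^*-y_d\quad\text{a.e. on }\{y^*>\psi\}, \tag{3.4}$$

$$p(\cdot,T)=0, \tag{3.5}$$

$$p\,(y_t^*+A_0y^*-f)=0\quad\text{a.e. on }Q, \tag{3.6}$$

$$\frac{\partial p}{\partial\nu}(v-u^*)\ge\Phi(u^*)-\Phi(v)\quad\text{for all }v\in U_0, \tag{3.7}$$

$$(y^*-\psi)(p_t-Ap-y^*+y_d)=0\quad\text{in }\mathcal D'(Q). \tag{3.8}$$

*Condition* (3.5) *holds in the form $|p(t)|_\Omega\le C(T-t)^{1/2}$. Moreover, the measure $p_t-Ap$ equals $y^*-y_d$ on every relatively open subset of $\bar Q$ on which $y^*-\psi$ has a positive essential infimum.*

In (3.8) a function of $H^1(Q)$ multiplies an element of $H^{-1}(Q)$. If $y^*-\psi\in C(\bar Q)$, the last assertion gives (3.8) as an identity of measures. Thus the theorem includes the supplements (3.19) and (3.12′) of [3].

**Corollary 1.** *Let $(y^*,u^*)$ be optimal in problem* (3.1). *Then* (3.3)–(3.7) *are satisfied by some $p\in C([0,T];H_0^1(\Omega))$. This remains true if $v-u^*$ is replaced by $u^*-v$ in* (3.7).

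The second assertion contains the printed statement of [3, Theorem 1]. The function in the corollary need not satisfy (3.8).

**4. Proof of Theorem 1.** Set
$$h=y^*-y_d,\qquad d=y^*-\psi,\qquad \lambda=Ly^*-f,$$
$$W=\{\chi\in H^1(Q)\cap L^\infty(Q);\ \chi(\cdot,0)=0\}.$$
Let $I(d)$ be the linear space of all $k\in L^2(Q)$ such that $|k|\le Md$ a.e. for some constant $M$, and define $I(\lambda)$ likewise. The proof rests on the observation that, for $k\in I(d)$ and $\kappa\in I(\lambda)$, the pair $(d+sk,\lambda+s\kappa)$ is still complementary when $s>0$ is small.

**Lemma 1.** *Let $v\in U_0$, let $y_s$ be the state of $u^*+s(v-u^*)$, and put $w_s=(y_s-y^*)/s$. Let $\chi\in W$ satisfy $\chi|_\Sigma=v-u^*$, and let $k\in I(d)\cap L^\infty(Q)$ and $\kappa\in I(\lambda)$. Then for each small $s>0$ there is a function $z$ such that*
$$|w_s-\chi|\le\|\chi-k\|_\infty+|z|\ \text{ a.e.},\qquad \|z\|_2\le C_0[L\chi-\kappa]_*, \tag{4.1}$$
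*where $C_0=(4+2T/\omega)^{1/2}$.*

*Proof.* Apply (2.1) to the pairs $(y_s-\psi,Ly_s-f)$ and $(d+sk,\lambda+s\kappa)$. This gives
$$(w_s-k)(Lw_s-\kappa)\le0\quad\text{a.e. on }Q.$$
Put $c=\|\chi-k\|_\infty$, $F=L\chi-\kappa$, $e=w_s-\chi$ and $z=(|e|-c)^+\operatorname{sgn}e$. Then $|e|\le c+|z|$. Both $e$ and $z$ belong to $H^1(Q)$ and vanish on $\Sigma$ and at $t=0$.

Wherever $z\ne0$, the function $w_s-k=e+(\chi-k)$ is nonzero and has the sign of $z$. Hence $z(Lw_s-\kappa)\le0$ a.e.

Now test $Lw_s-\kappa=Le+F$ with $\phi_\tau=(T-t)z\,1_{\{t<\tau\}}\in\mathcal V$. We have $e_tz=z_tz$, $a(e,z)\ge\omega|\nabla z|_\Omega^2$ and $[\phi_\tau]\le[\phi_T]<\infty$. Therefore, for all $\tau\in[0,T]$,
$$\frac{T-\tau}{2}|z(\tau)|_\Omega^2+\frac12\int_0^\tau|z|_\Omega^2\,dt+\omega\int_0^\tau(T-t)|\nabla z|_\Omega^2\,dt\le[F]_*[\phi_T]. \tag{4.2}$$
The first and third terms give $[\phi_T]^2\le(2+T/\omega)[F]_*[\phi_T]$. The second then gives $\|z\|_2^2\le2[F]_*[\phi_T]\le C_0^2[F]_*^2$. ∎

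*A convex inequality.* Define continuous seminorms on $L^\infty(Q)$ and $\mathcal V'$ by
$$m(\xi)=\|h\|_1\inf_{k\in I(d)\cap L^\infty}\|\xi-k\|_\infty,\qquad n(F)=C_0\|h\|_2\inf_{\kappa\in I(\lambda)}[F-\kappa]_* . \tag{4.3}$$
The value $\Phi(u^*)$ is finite. Optimality of $u^*$ and convexity of $\Phi$ give
$$0\le\int_Qhw_s+\frac s2\|w_s\|_2^2+\Phi(v)-\Phi(u^*).$$
By (4.1), $w_s$ stays bounded in $L^2(Q)$ as $s\to0$, and
$$\int_Qhw_s\le\int_Qh\chi+\|h\|_1\|\chi-k\|_\infty+C_0\|h\|_2[L\chi-\kappa]_* .$$
Let $s\to0$, and then take the infimum over $k$ and $\kappa$. We obtain
$$0\le m(\chi)+n(L\chi)+\int_Qh\chi+\Phi(v)-\Phi(u^*) \tag{4.4}$$
for all $(\chi,v)$ in the convex set $K=\{(\chi,v)\in W\times U_0;\ \chi|_\Sigma=v-u^*\}$.

*Separation.* In $L^\infty(Q)\times\mathcal V'\times R$ consider the convex sets
$$\{(\xi,F,r);\ m(\xi)+n(F)+r<0\},$$
$$\Big\{(\chi,L\chi,r);\ (\chi,v)\in K,\ r\ge\int_Qh\chi+\Phi(v)-\Phi(u^*)\Big\}.$$
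They are disjoint by (4.4). The first is open and has the origin in its closure, and the second contains the origin. So some continuous linear functional is negative on the first and nonnegative on the second.

Since $(0,0,-1)$ lies in the first set, we may normalize this functional as $\ell(\xi)+\langle F,p\rangle+r$, with $\ell\in(L^\infty(Q))^*$ and $p\in\mathcal V$. The two sign conditions then give
$$|\ell(\xi)|\le m(\xi),\qquad|\langle F,p\rangle|\le n(F)\qquad\text{for all }\xi,\ F, \tag{4.5}$$
$$\pi(\chi):=\int_Qh\chi+\ell(\chi)+\langle L\chi,p\rangle\ \ge\ \Phi(u^*)-\Phi(v)\qquad\text{for all }(\chi,v)\in K. \tag{4.6}$$
We read off the theorem from these two relations.

*The function $p$.* By (4.5), $\langle F,p\rangle\le C_0\|h\|_2\sup_{\phi\in B}\langle F,\phi\rangle$ for every $F\in\mathcal V'$. As $B$ is closed and convex, $p\in C_0\|h\|_2B$. This gives the regularity of $p$ and (3.5). Taking $F=\lambda\operatorname{sgn}p\in I(\lambda)$ in (4.5), we get $\int_Q\lambda|p|=0$, which is (3.6).

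*The measure and the normal derivative.* Let $\mu\in M(Q)$ represent the restriction of $\ell$ to $C(\bar Q)$. Applying (4.6) to $(\pm\chi,u^*)$ gives
$$\pi(\chi)=0\quad\text{if }\chi\in W\text{ and }\chi|_\Sigma=0. \tag{4.7}$$
In particular $p_t-Ap=h+\mu$ in $\mathcal D'(Q)$, and we take $h+\mu$ as the measure in (3.3).

The right side of (3.2) is then $\pi(\chi)$. By (4.7) it equals $\pi(E\eta)$, where $\eta=\chi|_\Sigma$. Since $LE\eta=0$, we have $|\pi(E\eta)|\le2\|h\|_1\max|\eta|$. Hence $\eta\mapsto\pi(E\eta)$ extends to a measure $\partial p/\partial\nu$ on $\bar\Sigma$. This proves (3.3), and (4.6) with $\chi=E(v-u^*)$ is (3.7).

If $d$ has a positive essential infimum on a relatively open subset of $\bar Q$, every continuous function supported in that set lies in $I(d)$. By (4.5), $\mu$ vanishes there. This is the last assertion of the theorem.

*The set $\{y^*>\psi\}$.* Let $\phi\in C_0^\infty(Q)$ and $d_j=\min\{d,j\}$. Then $\phi d_j\in W\cap I(d)$, so (4.5) and (4.7) yield
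$$\int_Qh\phi d_j+\langle L(\phi d_j),p\rangle=0. \tag{4.8}$$
Since $d_j\to d$ in $H^1(Q)$, we obtain (3.8).

Finally, let $\xi_i$ be mollifications of $d_1$. Then $0\le\xi_i\le1$, $\xi_i\to d_1$ a.e., and $\phi\xi_i\to\phi d_1$ in $H^1(Q)$. By (4.7) and (4.8), $\mu(\phi\xi_i)\to0$. Hence
$$\Big|\int_Q\phi\,d_1\mu_a\Big|=\lim_{i\to\infty}|\mu_s(\phi\xi_i)|\le|\mu_s|(|\phi|)\qquad\text{for all }\phi\in C_0^\infty(Q).$$
Thus the absolutely continuous measure $d_1|\mu_a|$ is dominated on $Q$ by a singular measure, and so it is zero. This proves (3.4) and completes the proof. ∎

**5. Continuity in time.** We first show that continuity cannot be added to Theorem 1. Jumps in time are also known to occur in derivatives of the state [7].

**Example 1.** Take $\Omega=]0,\pi[$, $T=2$, $q=2$, $A_0y=-y_{xx}$, $\psi=y_0=y_d=0$ and $\Phi=0$. Let $f=-1$ for $t<1$ and $f=t\sin x$ for $t>1$. The state of $u^*=0$ is $y^*=(t-1)^+\sin x$. By Proposition 1 every admissible state satisfies $y\ge y^*\ge0$, so $u^*$ is optimal.

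Condition (3.6) forces $p=0$ for $t<1$. For $t>1$, (3.8) reads $p_t+p_{xx}=(t-1)\sin x$. With $p\in\mathcal V$ and (3.5), this gives
$$p(x,t)=(2e^{t-2}-t)\sin x,\qquad 1<t\le2.$$
So $p$ jumps by $(2/e-1)\sin x$ at $t=1$. The data satisfy the hypotheses under which (3.19) is asserted in [3]. That relation and the continuity stated in [3] therefore cannot hold for the same $p$.

The outward normal derivative of $p$ is $t-2e^{t-2}>0$ for $1<t<2$. This agrees with the sign in (3.7), and not with the opposite one.

Without (3.8), continuity can be obtained because (3.3)–(3.7) put no restriction on where the singular part of the measure lies in $\bar Q$. The following argument uses this freedom, and so gives no further information about $u^*$. It adapts Alberti's construction [1] of functions whose derivative has a prescribed absolutely continuous part.

*Proof of Corollary 1.* Let $Z$ be the Banach space of pairs $(\tilde p,\rho)\in C([0,T];H_0^1(\Omega))\times M(Q)$, with the sum norm, such that $\tilde p(T)=0$, $\tilde p\lambda=0$ and
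$$\rho(\chi)+\langle L\chi,\tilde p\rangle=0\quad\text{for all }\chi\in H^1(Q)\cap C(\bar Q).$$
Let $D=\{d>0\}$. We claim that some pair in $Z$ has $\rho_a=h$ on $D$.

Let $k=bd$ with $b\in C_0^\infty(Q)$. Such functions belong to $H^{2,1}(Q)\cap C([0,T];H_0^1(\Omega))$. They are dense in $L^1(D)$, since only the zero element of $L^\infty(D)$ annihilates them all. By joining rescaled Cantor functions, choose continuous nondecreasing singular functions $\gamma_j$ with $\gamma_j(t)\to t$ uniformly on $[0,T]$. Integration by parts shows that
$$\tilde p_j=(t-\gamma_j)k,\qquad\rho_j=\big(k+(t-\gamma_j)(k_t-A_0k)\big)\,dx\,dt-k\,dx\,d\gamma_j(t)$$
form a pair in $Z$. As $j\to\infty$, we have $\tilde p_j\to0$ in $C([0,T];H_0^1(\Omega))$, $(\rho_j)_a\to k$ in $L^1(Q)$, and $\|\rho_j\|\to2\|k\|_1$.

Consequently, for each $H\in L^1(D)$ there is a pair in $Z$ of norm at most $3\|H\|_{L^1(D)}$ with $\|H-\rho_a\|_{L^1(D)}\le\frac12\|H\|_{L^1(D)}$. Apply this to $h$ and then to the successive remainders. The sum of the resulting pairs converges in $Z$ to a pair $(\tilde p,\rho)$ with $\rho_a=h$ on $D$, as claimed.

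Let $\beta\in M(\Sigma)$ be the normal derivative given by Theorem 1. The measures $\rho\pm\beta$ both restrict to $\tilde p_t-A\tilde p$ on $Q$ and have absolutely continuous part $\rho_a$. By (3.2), the corresponding normal derivatives of $\tilde p$ are $\pm\beta$. The two signs give the two assertions of the corollary. ∎

**6. The Neumann problem with an obstacle.** Replace the boundary condition in (0.1) by $\alpha y+\partial y/\partial\nu=u$, where $\alpha\ge0$. Replace $U_0$ by a convex set $U_a\subset L^2(\Sigma)$ each of whose elements has a state in $H^{2,1}(Q)$, as in [3, Section 5]. Let now $\mathcal V=L^2(0,T;H^1(\Omega))$, and add $\alpha\int_\Gamma y\phi\,d\sigma$ to $a(y,\phi)$ in the definitions of $A$ and $L$.

**Theorem 2.** *If $(y^*,u^*)$ minimizes* (3.1) *in this setting, there is $p\in\mathcal V\cap L^\infty(0,T;L^2(\Omega))$, with $p_t-Ap\in M(Q)$, which satisfies* (3.4)–(3.6), (3.8) *and*
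$$\int_\Sigma p\,(u^*-v)\,d\sigma\,dt\ge\Phi(u^*)-\Phi(v)\quad\text{for all }v\in U_a. \tag{6.1}$$

These are the conditions of [3, Theorem 2], except that we do not assert continuity in time.

*Proof.* Define $G:L^2(\Sigma)\to\mathcal V'$ by $\langle G\eta,\phi\rangle=\int_\Sigma\eta\phi$. Then $(w_s)_t+A_0w_s=Lw_s-G(v-u^*)$, and test functions need no longer vanish on $\Sigma$. So Lemma 1 and (4.4) hold for all $(\chi,v)\in W\times U_a$, with $L\chi-G(v-u^*)$ in place of $L\chi$. The same separation gives (4.5) and
$$\pi(\chi)+\int_\Sigma p\,(u^*-v)\,d\sigma\,dt\ge\Phi(u^*)-\Phi(v).$$
Taking $\chi=0$ gives (6.1). Taking $v=u^*$ gives $\pi=0$ on $W$, which is the weak form of $p_t-Ap=h+\mu$. The remaining assertions follow from this and (4.5) exactly as in Section 4. ∎
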